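# No Negative Transfer in Functional Linear Regression: A Short Proof without Eigenfunction Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under posterior drift, several regression problems have covariates of the same kind but different regression functions. For functional linear regression in this setting, Hu and Lin (2025) bounded the error of a slope estimator that is fitted on source data and corrected by a lasso on target data. In this work, we give a short proof of their theorem. It uses neither perturbation expansions nor a restricted eigenvalue inequality, and it replaces sub-Gaussianity by a fourth moment condition. We also find that the published bound for the penalized estimator omits a term of order $1/n$, where $n$ is the target sample size. We show that this term is unavoidable, and we prove the published bound in every case in which it is true. The absence of negative transfer is unaffected.

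## 1 Introduction

Functional linear regression relates a scalar response to a random curve through an unknown slope function. The standard estimator regresses the response on the leading principal component scores, and Hall and Horowitz (2007) showed that it attains the minimax rate. When the sample is small, it is natural to borrow information from related populations.

A common approach fits a model on the source data and corrects it on the target data (Bastani 2021; Li, Cai, and Li 2022). For functional covariates, Lin and Reimherr (2024) studied prediction with kernel methods, and Hu and Lin (2025) studied slope estimation with principal components and a lasso correction. Later work treats other estimators, based on control variates (Yang and Zhou 2026) or importance weighting (Wu, Luo, and Zhang 2026). We know of no proof of Hu and Lin's main theorem other than the original.

That proof has two long parts. First, it compares estimated coefficients with population coefficients, using the expansions of Hall and Horowitz for each eigenvalue and eigenfunction. Second, since the truncation level $m$ may exceed $n$, it establishes a restricted eigenvalue inequality by truncation, symmetrization, contraction and peeling.

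In this paper, we avoid both parts. We compare the estimator with a function in the span of the *empirical* eigenfunctions. The source fit then has an exact three-term formula, and its contrast term is controlled by showing that the change of basis at most doubles the $\ell_1$ norm. For the lasso, let $\tau$ be the penalty level and $\alpha$ the decay exponent of the eigenvalues. If $m^\alpha\tau\le1$, then $m^2\ll n$, and a second moment bound controls the design. If $m^\alpha\tau>1$, the penalty alone gives the rate.

Several ingredients are known. The ridge-weighted norm comes from kernel learning (Caponnetto and De Vito 2007). Its use in Lemma S.1 follows the change of norm argument in Hucker and Wahl (2022, Section 3.2), the work closest to ours in method. Lemma S.2 uses the residual argument of Davis and Kahan (1970), and treats eigenvalues near the cut-off separately, as in Reiß and Wahl (2020). The lasso inequality is standard, and projecting the noise onto a few covariates follows Dalalyan, Hebiri, and Lederer (2017). We prove each of these steps in the form needed.

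Our contributions are the following.

- We derive both assertions of Hu and Lin's theorem from one deterministic inequality, with Markov's and Chebyshev's inequalities as the only probabilistic tools.
- We weaken the hypotheses and remove the term $m^3h^2/N$ from their rate.
- We determine exactly when their bound for the penalized estimator holds as printed, and give a corrected bound for the remaining cases.

**Notations.** The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $H=L^2[0,1]$ or to Euclidean space. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$, and $a\wedge b=\min(a,b)$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ and may change between occurrences. We abbreviate "with probability tending to one" as *w.h.p.* Following Hu and Lin, $x_n=O_P(y_n)$ means that $|x_n|\le Cy_n$ w.h.p. for some constant $C$. This is stronger than the usual meaning, which we express by saying that $x_n/y_n$ is *tight*. Their results are numbered as in the arXiv version.

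## 2 Methodology Under Posterior Drift

### 2.1 Models

We observe a target sample and $L$ source samples,

$$Y_i-\mathbb EY=\langle b,X_i-\mu\rangle+\epsilon_i,\qquad i\le n,$$

$$Y_i^{(l)}-\mathbb EY^{(l)}=\langle w^{(l)},X_i^{(l)}-\mu^{(l)}\rangle+\epsilon_i^{(l)},\qquad i\le n_l,\ l\le L.$$

The samples are mutually independent, each is i.i.d., and $n_l\ge2$. The covariates take values in $H$, with means $\mu,\mu^{(l)}$ and covariance operators $K,K^{(l)}$. The errors are centered and independent of the covariates, and $\sigma^2=\mathbb E\epsilon_i^2<\infty$. Put $N=\sum_ln_l$ and $\pi_l=n_l/N$.

Limits are taken as $n\to\infty$ with the target distribution fixed. The sources, their number and sizes, and the tuning parameters may vary with $n$.

### 2.2 Contrast under Posterior Drift

Let $(\phi_k)$ be an orthonormal basis of $H$ with $K\phi_k=\lambda_k\phi_k$. Write $b_k=\langle b,\phi_k\rangle$ and $\|f\|_1=\sum_k|\langle f,\phi_k\rangle|$. The contrast of source $l$ is $\delta^{(l)}=b-w^{(l)}$, and its size is measured by $\|\delta^{(l)}\|_1$.

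### 2.3 Transfer Learning under Posterior Drift

Let $\hat K$ and $\hat K^{(l)}$ be the unbiased sample covariance operators, and set

$$A=\sum_l\pi_lK^{(l)},\qquad \hat A=\sum_l\pi_l\hat K^{(l)}.$$

Let $\hat a_1\ge\hat a_2\ge\cdots$ be the eigenvalues of $\hat A$, with orthonormal eigenfunctions $\hat\phi_k$. Let $P$ be the orthogonal projection onto $V=\operatorname{span}(\hat\phi_1,\dots,\hat\phi_m)$. For $f\in V$, put $\|f\|_{1,V}=\sum_{k\le m}|\langle f,\hat\phi_k\rangle|$.

With $\omega_l=\{\pi_l/(n_l-1)\}^{1/2}$, define $S:H\to\mathbb R^N$ and $T:H\to\mathbb R^n$ by

$$Sf=\big(\omega_l\langle X_i^{(l)}-\bar X^{(l)},f\rangle\big)_{l,i},\qquad Tf=n^{-1/2}\big(\langle X_i-\bar X,f\rangle\big)_i,$$

where bars denote sample means. Thus $S^*S=\hat A$ and $T^*T=(1-1/n)\hat K$. In this notation, the estimator is as follows.

> **Algorithm 1** (Hu and Lin 2025).
>
> *Step 1.* Let $\hat w$ minimize $\big\|\big(\omega_l(Y_i^{(l)}-\bar Y^{(l)})\big)_{l,i}-Sf\big\|^2$ over $f\in V$.
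>
> *Step 2.* Let $\hat\delta$ minimize $\frac12\big\|n^{-1/2}(Y_i-\bar Y)_i-T(\hat w+f)\big\|^2+\tau\|f\|_{1,V}$ over $f\in V$.
>
> *Output.* $\hat b=\hat w+\hat\delta$.

## 3 Theoretical Properties

Each condition below follows from Hu and Lin's assumption with the same number, their decay condition on $b_k$ being read as a bound on $|b_k|$. In particular, their sub-Gaussian assumption gives Assumption 1 for finite combinations of the $\phi_k$, and Fatou's lemma extends it to $H$.

**Assumption 1.** $\mathbb E\langle X-\mu,f\rangle^4\le c_0\langle f,Kf\rangle^2$ for all $f\in H$.

**Assumption 2.** $K^{(l)}\phi_k=\lambda_k^{(l)}\phi_k$ for all $k$ and $l$.

**Assumption 3.** For some $\alpha>1$ and all $k$, we have $\lambda_k\le c_1k^{-\alpha}$ and $\lambda_k-\lambda_{k+1}\ge c_1^{-1}k^{-\alpha-1}$. Each sequence $(\lambda_k^{(l)})_k$ obeys the same bounds.

**Assumption 4.** $|b_k|\le c_2k^{-\beta}$ with $\beta>\alpha/2+1$, and $\max_l\|\delta^{(l)}\|_1\le h$.

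**Assumption 5.** $\mathbb E\langle X^{(l)}-\mu^{(l)},\phi_k\rangle^4\le c_3(\lambda_k^{(l)})^2$ and $\mathbb E(\epsilon^{(l)})^4\le c_3$ for all $k$ and $l$.

The contrasts are small in the population basis, whereas the penalty uses the empirical basis. The following deterministic statement connects the two.

**Proposition 1.** *Under Assumptions 2 and 3, if $\|\hat A-A\|_{\rm op}\le(4c_1)^{-1}m^{-\alpha-1}$, then $\|Pf\|_{1,V}\le2\|f\|_1$ for all $f\in H$.*

To describe the effect of the target noise, put $e=n^{-1/2}(\epsilon_1,\dots,\epsilon_n)$ and

$$\mathcal B=\Big\{x\in\mathbb R^n:\max_{k\le m}|\langle x,T\hat\phi_k\rangle|\le\frac\tau2\Big\},\qquad \mathcal E=\{e\in\mathcal B\},\qquad Z=n\operatorname{dist}(e,\mathcal B)^2 .$$

Here $\mathcal E=\{Z=0\}$ is the usual event that the penalty dominates the noise. Hu and Lin call it $\mathcal E_3$ and carry out their lasso analysis on it.

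**Theorem 1.** *Let Assumptions 1–5 be in force.*

*(a) If $\tau\gtrsim n^{-1/2}$, $m^{2(\alpha+1)}/N\to0$ and $h=O(1)$, then*

$$\|\hat b-b\|^2=O_P\Big((m^\alpha\tau h)\wedge h^2+\frac{m^{1+\alpha}}N+m^{1-2\beta}+\frac{Z^2}n\Big).$$

*Moreover, $Z$ is tight and $\mathbb P(Z\ne0)\le C/(n\tau^2)$.*

*(b) If $\tau=0$, $m^2/n\to0$ and $m^2/N\to0$, then, whatever the value of $h$,*

$$\|\hat b-b\|^2=O_P\Big(\frac{m^{1+\alpha}}n+\frac{m^{1+\alpha}}N+m^{1-2\beta}\Big).$$

Part (b) is the second assertion of Hu and Lin's Theorem 1, with their condition $m^{\alpha+3}/N\to0$ relaxed. Their first assertion is that, under the conditions of (a) with $\tau\asymp n^{-1/2}$, the squared error is $O_P(R)$, where

$$R=\frac{m^\alpha h}{n^{1/2}}\wedge h^2+\frac{m^{1+\alpha}}N+m^{1-2\beta}+\frac{m^3h^2}N .$$

Corollary 1 settles this assertion under both meanings of $O_P$.

**Corollary 1.** *Under the conditions of Theorem 1(a), let $\tau\asymp n^{-1/2}$. Then $\|\hat b-b\|^2\mathbf 1_{\mathcal E}=O_P(R)$. If $\sigma=0$, the event $\mathcal E$ has probability one. If $\sigma>0$, then:*

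- *$\|\hat b-b\|^2=O_P(R)$ if and only if $nR\to\infty$;*
- *$\|\hat b-b\|^2/R$ is tight if and only if $\liminf nR>0$.*

For example, the printed bound fails when $\sigma>0$, $h=0$, $N=n^2$ and $m\asymp N^{1/(\alpha+2\beta)}$, since then $nR\to0$. The discrepancy comes from their Lemma S.1, which asserts that $\mathbb P(\mathcal E)\to1$ when $\tau=cn^{-1/2}$ for a large constant $c$. Its proof gives only $\mathbb P(\mathcal E)\ge1-C/c^2$.

A slightly larger penalty restores the rates in their Corollary 1. If $n^{1/2}\tau\to\infty$, then $Z=0$ w.h.p. Taking $m\asymp N^{1/(\alpha+2\beta)}$ with $N\gtrsim n$, part (a) gives the rate $h^2+N^{-(2\beta-1)/(\alpha+2\beta)}$ for bounded $h$. For arbitrary $h$ and $N\gtrsim n$, part (b) with $m\asymp n^{1/(\alpha+2\beta)}$ gives the target-only rate $n^{-(2\beta-1)/(\alpha+2\beta)}$.

## 4 Conclusion

Working in the empirical eigenspace reduces Hu and Lin's theorem to second moment calculations, the eigenvalue equation and the optimality condition of the lasso. The argument also identifies the $1/n$ error left by a penalty of order $n^{-1/2}$. Complete proofs follow the references.

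---

# Supplementary Material

## Preliminaries on Proofs

We have $A\phi_k=a_k\phi_k$, where the numbers $a_k=\sum_l\pi_l\lambda_k^{(l)}$ also obey the bounds of Assumption 3. Summing the gaps from $k$ onward shows that $\lambda_k$, $\lambda_k^{(l)}$ and $a_k$ all lie between $(\alpha c_1)^{-1}k^{-\alpha}$ and $c_1k^{-\alpha}$. Put $W=A+a_mI$ and

$$\|f\|_W^2=\langle f,Wf\rangle\asymp\langle f,Kf\rangle+m^{-\alpha}\|f\|^2. \tag{S.1}$$

With $\Delta=\hat A-A$, the eigenvalue equation reads

$$(\hat A-a_jI)\phi_j=\Delta\phi_j. \tag{S.2}$$

Lemma S.4, independence of the sources and $\sum_l\pi_l^2/n_l=1/N$ give the first bound below. The other two follow by summation:

$$\mathbb E\langle\Delta\phi_j,\phi_k\rangle^2\le\frac{C(jk)^{-\alpha}}N,\qquad \mathbb E\|\Delta\phi_j\|^2\le\frac{Cj^{-\alpha}}N,\qquad \mathbb E\|\Delta\|_{\rm HS}^2\le\frac CN. \tag{S.3}$$

For $p\in\{n,N\}$, write

$$\rho_p=\frac{m^{1+\alpha}}p+m^{1-2\beta},\qquad q_p=pm^{-\alpha}\rho_p=m+pm^{1-\alpha-2\beta}.$$

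One of the two terms of $q_p$ is at least $p^{1/(\alpha+2\beta)}$. Thus $q_p\ge m$ and $q_p\to\infty$, even if $m$ stays bounded.

We use the min–max principle: the $k$th eigenvalue of a compact positive operator $B$ is $\max_{\dim U=k}\min_{f\in U,\|f\|=1}\langle f,Bf\rangle$. It implies Weyl's inequality $|\hat a_k-a_k|\le\|\Delta\|_{\rm op}$.

## Proof of Theorem 1

*Proof of Theorem 1.* For any $d\in V$, put $r=b-\hat w-d$ and $v=\hat\delta-d$, so that $\hat b-b=v-r$. The residual in Step 2 equals $Tr-Tv+e$ up to a constant vector, and constant vectors are orthogonal to the range of $T$. The subgradient condition for $\hat\delta$ therefore gives

$$\langle Tr-Tv+e,Tv\rangle\ge\tau\|\hat\delta\|_{1,V}-\tau\|d\|_{1,V}\ge\tau\|v\|_{1,V}-2\tau\|d\|_{1,V}.$$

Write $e=x+z$ with $x\in\mathcal B$ and $\|z\|^2=Z/n$. Then

$$\langle x,Tv\rangle\le\frac\tau2\|v\|_{1,V},\qquad \langle Tr+z,Tv\rangle\le\|Tr\|^2+\frac Zn+\frac12\|Tv\|^2.$$

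Since $\|v\|\le\|v\|_{1,V}$, we obtain

$$\|Tv\|^2+\tau\|v\|\le2\|Tr\|^2+\frac{2Z}n+4\tau\|d\|_{1,V}. \tag{S.4}$$

In part (a), take $d$ from Lemma S.3. In part (b), take $d=Pb-\hat w$, so that $r=b-Pb$ and Lemma S.2 applies. In both cases, $r$ depends only on the source data and $\|r\|_W^2=O_P(m^{-\alpha}\rho_N)$. Conditionally on those data, Assumption 1 and Chebyshev's inequality give

$$\|Tr\|^2\le\frac1n\sum_i\langle X_i-\mu,r\rangle^2\le2\langle r,Kr\rangle$$

with probability at least $1-c_0/n$. By (S.1),

$$\|r\|^2+m^\alpha\|Tr\|^2=O_P(\rho_N). \tag{S.5}$$

It remains to bound $\|v\|$.

**Part (b).** Here $\mathcal B=(TV)^\perp$, so $Z$ is the squared length of the projection of $(\epsilon_i)_i$ onto $TV$. Lemma S.5 gives $Z=O_P(q_n)$. By Lemma S.1(ii), (S.4) and (S.5), w.h.p.,

$$\|v\|^2\le Cm^\alpha\|Tv\|^2\le C(\rho_N+\rho_n).$$

**Part (a).** Put $t=m^\alpha\tau$ and $u=Z/(n\tau)$, so that $u^2\le CZ^2/n$. Multiply (S.4) by $m^\alpha$, and use (S.5) and $\|d\|_{1,V}=O_P(h)$. Then w.h.p.

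$$m^\alpha\|Tv\|^2+t\|v\|\le C\max(\rho_N,\,th,\,tu). \tag{S.6}$$

We treat the indices $n$ with $t>1$ and those with $t\le1$ separately.

- If $t>1$, then (S.6) gives $\|v\|^2\le C(\rho_N^2+h^2+u^2)$. Since $\rho_N$ and $h$ are bounded, $\rho_N^2\le C\rho_N$ and $h^2\le C\{(th)\wedge h^2\}$.
- If $t\le1$, then $m^\alpha\lesssim n^{1/2}$, so $m^2/n\lesssim n^{1/\alpha-1}\to0$. By Lemma S.1(ii), we may replace $m^\alpha\|Tv\|^2$ by $\|v\|^2$ in (S.6). According to which term attains the maximum, $\|v\|^2$ is then at most $C\rho_N$, $C\{(th)\wedge h^2\}$ or $Cu^2$.

In both cases, $\|v\|^2=O_P\big((th)\wedge h^2+\rho_N+Z^2/n\big)$, as required.

**The variable $Z$ in part (a).** For an integer $s\ge0$, let $\Pi_s$ project onto the span of $T\phi_1,\dots,T\phi_s$, and put $x_s=e-\Pi_se$. Conditioning on the covariates gives

$$\mathbb E\|T^*x_s\|^2=\frac{\sigma^2}n\sum_k\mathbb E\|(I-\Pi_s)T\phi_k\|^2\le\frac{\sigma^2}n\sum_{k>s}\lambda_k. \tag{S.7}$$

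If $\|T^*x_s\|\le\tau/2$, then $x_s\in\mathcal B$ and $Z\le n\|\Pi_se\|^2$. The last quantity has mean at most $\sigma^2s$. Hence, for every $M>0$,

$$\mathbb P(Z>M)\le\frac{\sigma^2s}M+\frac{4\sigma^2}{n\tau^2}\sum_{k>s}\lambda_k.$$

Choosing $s$ large and then $M$ large proves tightness. Choosing $s=0$ and letting $M\downarrow0$ bounds $\mathbb P(Z\neq0)$. ∎

The following lemmas are stated under Assumptions 1–5.

**Lemma S.1.** *Let $m^2/N\to0$.*

*(i) W.h.p., $|\hat a_m-a_m|\le a_m/4$ and*

$$\|f\|_W^2\le3\|Sf\|^2\ \text{ for all }f\in V,\qquad \|f\|_W^2\le3a_m\|f\|^2\ \text{ for all }f\in V^\perp.$$

*(ii) If also $m^2/n\to0$, then w.h.p. $\|f\|^2\le Cm^\alpha\|Tf\|^2$ for all $f\in V$.*

*Proof.* By (S.3),

$$\mathbb E\|W^{-1/2}\Delta W^{-1/2}\|_{\rm HS}^2\le\frac CN\Big(\sum_k\frac{k^{-\alpha}}{a_k+a_m}\Big)^2\le\frac{Cm^2}N, \tag{S.8}$$

because the $k$th summand is at most $C\{1\wedge(m/k)^\alpha\}$. So w.h.p. $|\langle f,\Delta f\rangle|\le\|f\|_W^2/8$ for all $f$, that is,

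$$\tfrac78\|f\|_W^2\le\langle f,\hat Af\rangle+a_m\|f\|^2\le\tfrac98\|f\|_W^2. \tag{S.9}$$

The min–max principle gives $\frac74a_m\le\hat a_m+a_m\le\frac94a_m$. Thus $\|Sf\|^2=\langle f,\hat Af\rangle$ is at least $\frac34a_m\|f\|^2$ on $V$ and at most $\frac54a_m\|f\|^2$ on $V^\perp$. Inserting these bounds in the left inequality of (S.9) proves (i).

On the same event, every $f\in V$ satisfies $\langle f,Af\rangle\ge(\frac13-\frac18)\|f\|_W^2$, and hence $\langle f,Kf\rangle\ge c\|f\|_W^2$. By Lemma S.4, the bound (S.8) also holds with $\hat K-K$ and $n$ in place of $\Delta$ and $N$. Therefore, w.h.p., all $f\in V$ satisfy

$$\langle f,\hat Kf\rangle\ge\tfrac c2\|f\|_W^2\ge\tfrac c2a_m\|f\|^2.$$

Since $T^*T=(1-1/n)\hat K$, this proves (ii). ∎

**Lemma S.2.** *If $m^2/N\to0$, then $\|b-Pb\|_W^2=O_P(m^{-\alpha}\rho_N)$.*

*Proof.* Work on the event of Lemma S.1(i), where it suffices to show $\|b-Pb\|^2=O_P(\rho_N)$. If $a_j\ge2a_m$, then $a_jI-\hat A\ge\frac13a_jI$ on $V^\perp$. Applying $I-P$, which commutes with $\hat A$, to (S.2) gives

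$$\|(I-P)\phi_j\|\le3\|\Delta\phi_j\|/a_j.$$

All other indices satisfy $j\ge cm$. Consequently,

$$\|b-Pb\|\le\Big(\sum_{j\ge cm}b_j^2\Big)^{1/2}+3\sum_j\frac{|b_j|\,\|\Delta\phi_j\|}{a_j}.$$

The first term is at most $Cm^{1/2-\beta}$. By (S.3) and $\beta>\alpha/2+1$, the second has mean at most $CN^{-1/2}\sum_jj^{\alpha/2-\beta}\le CN^{-1/2}$. Since $N\rho_N\ge q_N\to\infty$, it is at most $\rho_N^{1/2}$ w.h.p. ∎

**Lemma S.3.** *If $m^{2(\alpha+1)}/N\to0$, there is $d\in V$, depending only on the source data, such that*

$$\|b-\hat w-d\|_W^2=O_P(m^{-\alpha}\rho_N),\qquad \|d\|_{1,V}=O_P(h).$$

*Proof.* Work on the event of Lemma S.1(i), and put $d=0$ off it. Let $G$ equal the inverse of $\hat A$ on $V$ and zero on $V^\perp$. Then $G\hat A=P$ and $\|G\|_{\rm op}\le Cm^\alpha$. With $e'=(\omega_l\epsilon_i^{(l)})_{l,i}$, the normal equations of Step 1 give

$$\hat w=G\Big(\sum_l\pi_l\hat K^{(l)}w^{(l)}+S^*e'\Big)=Pb-d+\nu,$$

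where $d=G\sum_l\pi_l\hat K^{(l)}\delta^{(l)}$ and $\nu=GS^*e'$.

The vector $S\nu$ is the orthogonal projection of $e'$ onto $SV$. Since $N\omega_l^2\le2$, the entries of $N^{1/2}e'$ have bounded fourth moments. Lemmas S.1(i) and S.5 yield

$$\|\nu\|_W^2\le3\|S\nu\|^2=O_P(q_N/N)=O_P(m^{-\alpha}\rho_N).$$

As $b-\hat w-d=(b-Pb)-\nu$, Lemma S.2 gives the first claim.

For the second, let $\delta=\sum_l\pi_lA^{-1}K^{(l)}\delta^{(l)}$. Then $\|\delta\|_1\le Ch$, because $\lambda_k^{(l)}\le Ca_k$. Also $\sum_l\pi_lK^{(l)}(\delta^{(l)}-\delta)=0$, so

$$d=P\delta+G\eta,\qquad \eta=\sum_l\pi_l(\hat K^{(l)}-K^{(l)})(\delta^{(l)}-\delta).$$

By (S.3), the hypothesis of Proposition 1 holds w.h.p., and then $\|P\delta\|_{1,V}\le Ch$. The summands of $\eta$ are independent and centered, so Lemma S.4 gives

$$\mathbb E\|\eta\|^2\le Ch^2\sum_l\pi_l^2\,\mathbb E\|\hat K^{(l)}-K^{(l)}\|_{\rm HS}^2\le Ch^2/N.$$

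Since $m^{2\alpha+1}/N\to0$, we have $\|G\eta\|_{1,V}\le m^{1/2}\|G\|_{\rm op}\|\eta\|\le h$ w.h.p. ∎

## Proof of Proposition 1 and Corollary 1

*Proof of Proposition 1.* By the triangle inequality, it suffices to take $f=\phi_j$. Put $\gamma=c_1^{-1}m^{-\alpha-1}$ and $j'=j\wedge(m+1)$. For $k\le m$ with $k\ne j$, the gap condition and Weyl's inequality give

$$|\hat a_k-a_j|\ge\gamma|k-j'|-\gamma/4\ge\gamma|k-j'|/2.$$

By (S.2), $(\hat a_k-a_j)\langle\hat\phi_k,\phi_j\rangle=\langle\hat\phi_k,\Delta\phi_j\rangle$. The Cauchy–Schwarz and Bessel inequalities now give

$$\|P\phi_j\|_{1,V}\le1+\frac2\gamma\sum_{k\le m,\,k\ne j}\frac{|\langle\hat\phi_k,\Delta\phi_j\rangle|}{|k-j'|}\le1+\frac2\gamma\|\Delta\|_{\rm op}\Big(2\sum_{i\ge1}i^{-2}\Big)^{1/2}\le2.$$

∎

*Proof of Corollary 1.* The bound on $\mathcal E$ and both "if" statements follow from Theorem 1(a), since $Z$ is tight and vanishes on $\mathcal E$. If $\sigma=0$, then $e=0\in\mathcal B$ almost surely. For $\sigma>0$, we show that

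$$\liminf_{n\to\infty}\mathbb P\big(n\|\hat b-b\|^2>M\big)>0\quad\text{for every }M>0. \tag{S.10}$$

This excludes the $O_P(R)$ bound if $nR$ has a bounded subsequence. It excludes tightness if $nR\to0$ along a subsequence.

Optimality in Step 2 in the direction $\hat\phi_1$ gives $|\langle e-T(\hat b-b),T\hat\phi_1\rangle|\le\tau$. Hence

$$\|T\|_{\rm op}^2\;n^{1/2}\|\hat b-b\|\ge|\langle n^{1/2}T^*e,\hat\phi_1\rangle|-n^{1/2}\tau.$$

Here $n^{1/2}\tau\le C$, and $\|T\|_{\rm op}^2\le n^{-1}\sum_i\|X_i-\mu\|^2\le C$ w.h.p. by the law of large numbers.

On $\hat\phi_1^\perp$, Weyl's inequality gives $a_1I-\hat A\ge(c_1^{-1}-\|\Delta\|_{\rm op})I$. By (S.2) and (S.3), the component of $\phi_1$ orthogonal to $\hat\phi_1$ therefore tends to zero in probability. With a suitable sign, $\hat\phi_1\to\phi_1$ in probability.

By (S.7) with $s=0$, the sequence $\|n^{1/2}T^*e\|$ is tight. Thus $\langle n^{1/2}T^*e,\hat\phi_1\rangle$ has the same limit law as $n^{-1/2}\sum_i\epsilon_i\langle X_i-\bar X,\phi_1\rangle$. By the central limit theorem, this law is normal with variance $\sigma^2\lambda_1>0$. Its support is unbounded, which proves (S.10). ∎

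## Auxiliary Lemmas and Proofs

**Lemma S.4.** *For all $j,k,l$, we have $\mathbb E\langle(\hat K^{(l)}-K^{(l)})\phi_j,\phi_k\rangle^2\le C(jk)^{-\alpha}/n_l$. The same holds for $\hat K-K$, with $n$ in place of $n_l$.*

*Proof.* Let $(\xi_i,\zeta_i)_{i\le p}$ be the coordinates along $\phi_j$ and $\phi_k$ of the covariates in the given sample, centered at their population mean. The inner product in question equals

$$\frac1p\sum_i(\xi_i\zeta_i-\mathbb E\xi_i\zeta_i)-\frac1{p(p-1)}\sum_{i\ne i'}\xi_i\zeta_{i'}.$$

The two terms have second moments at most $(\mathbb E\xi_1^4\,\mathbb E\zeta_1^4)^{1/2}/p$ and $2\mathbb E\xi_1^2\,\mathbb E\zeta_1^2/\{p(p-1)\}$. Assumptions 1, 3 and 5 bound both by $C(jk)^{-\alpha}/p$. ∎

The last lemma is needed only for Hu and Lin's strong meaning of $O_P$. For tightness, Markov's inequality would suffice.

**Lemma S.5.** *For each $n$, let $\varepsilon$ be a vector of independent centered entries whose squares are uniformly integrable over all entries and all $n$. Let $\Pi$ be an orthogonal projection independent of $\varepsilon$, of rank at most $q$, where $q\to\infty$ is deterministic. Then $\|\Pi\varepsilon\|^2=O_P(q)$.*

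*Proof.* Condition on $\Pi$, and note that $\sum_{i,j}\Pi_{ij}^2=\sum_i\Pi_{ii}\le q$. Write

$$\|\Pi\varepsilon\|^2=\sum_i\Pi_{ii}\varepsilon_i^2\mathbf 1\{\varepsilon_i^2\le q^{1/2}\}+\sum_i\Pi_{ii}\varepsilon_i^2\mathbf 1\{\varepsilon_i^2>q^{1/2}\}+\sum_{i\ne j}\Pi_{ij}\varepsilon_i\varepsilon_j.$$

The first sum has mean at most $Cq$ and variance at most $Cq^{3/2}$. The second is nonnegative with mean $o(q)$. The third has mean zero and variance at most $Cq$. These bounds are uniform in $\Pi$, so Chebyshev's and Markov's inequalities give the claim. ∎
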